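# Approximate schedules and short optimality certificates for two-machine cross-docking and submodular ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization on two machines, with positive integer durations and with precedence arcs leading from the first machine to the second. Let $\tau$ be the least total duration of a set of operations meeting every arc, and write the optimal makespan as $\tau+k$. For each fixed $\varepsilon>0$ we give a randomized polynomial algorithm which, with probability at least $1/2$, finds a schedule of length at most $\tau+4k+\varepsilon k^2$. We also prove that the optimum is always certified by a set of operations whose size is bounded by a function of $k$ alone; this function is not obtained explicitly. Both results hold for the linear width of any nonnegative integer submodular function, and in particular for directed pathwidth. For functions given by a value oracle, polynomially many queries cannot achieve an exponent smaller than 2.

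**Keywords:** cross-docking, approximation algorithm, lower bound, submodular function, directed pathwidth.

## Introduction

At a cross-docking terminal, goods pass from incoming to outgoing vehicles without being stored. One crew unloads deliveries and another assembles orders. An order must wait until every delivery that it draws on has been unloaded, so a poor unloading sequence leaves the second crew without work.

In scheduling terms, the crews are two machines and the waiting rules form a bipartite precedence graph. Minimizing the makespan is the problem $F2|CD|C_{\max}$. It is strongly NP-hard even for unit durations, and every greedy schedule is within a factor of 2 of the optimum [1, 2]. Romanova [3] analysed a greedy rule for unit durations. She also showed that a simple lower bound is attained, and the problem is polynomial, when each operation of the first machine has exactly two successors.

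We take up the same two subjects, the accuracy of polynomial algorithms and the exactness of lower bounds, for arbitrary precedence graphs and integer durations. Our measure of difficulty is the excess $k$ of the optimum over the vertex cover bound $\tau$. For unit durations and a graph with a perfect matching, $k$ is the idle time of each machine. The excess equals the linear width of a submodular function, and we prove the following for all nonnegative integer submodular functions on $N$ elements.

1. An ordering of width at most $4k+\varepsilon k^2$, where $k\ge1$ is the optimal width and $0<\varepsilon\le1$, can be found in randomized time $N^{O(1/\varepsilon)}$.
2. With polynomially many value queries, no algorithm can guarantee width $o(k^2/\log k)$.
3. If the width exceeds $k$, then a set of at most $g(k)$ elements already proves this, where $g$ is a universal function that we do not compute.

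The first and third results apply to directed pathwidth, linear rank-width and matroid path-width. The third implies that, for fixed $k$, directed pathwidth at most $k$ is recognizable in nondeterministic logarithmic space and definable in monadic second-order logic.

A parameter like $k$ was studied for bipartite reconfiguration by Bulteau, Marchand and Ponty [4], who related it to directed pathwidth. Tamaki [5] computed directed pathwidth in time $N^{O(k)}$, and Nagamochi [6] extended this to submodular functions. Polynomial algorithms achieve the ratio $O(\log^{3/2}N)$ for directed pathwidth [7] and $O(\log N)$ for undirected pathwidth [8]. These bounds are better than ours for large $k$, but they depend on $N$. For undirected pathwidth, Groenland, Joret, Nadara and Walczak [9] obtain width $O(k^2\sqrt{\log k})$. We know of no published polynomial algorithm with a guarantee polynomial in $k$ alone for digraphs or for general submodular functions.

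Obstructions of bounded size are known for undirected pathwidth [10], and for linear rank-width and path-width of matroids over a fixed finite field [11]. There, the two sides of a small cut can interact in only finitely many ways. In a digraph, arbitrarily many arcs may cross a small cut in the direction that is not counted, so a different argument is needed.

Several ideas below are borrowed. The random moves of Section 2 resemble randomized pipage rounding [12]. Svitkina and Fleischer [13] used random signs to find submodular cuts, and hidden sets to prove oracle lower bounds. The blockages of Section 3 are a variant of those in [14, 15], and the uncrossing steps are in the spirit of [5, 6].

## 1. Statement of the problem

The operations $V_1=\{A_1,\dots,A_n\}$ are processed on the first machine, and $V_2=\{B_1,\dots,B_m\}$ on the second, without preemption. Put $V=V_1\cup V_2$. Durations are positive integers, and $p(U)$ is the total duration of a set $U$. An arc $A_i\to B_j$ requires $A_i$ to finish before $B_j$ starts. The least makespan is denoted by $C^*_{\max}$. A *cover* is a set of operations meeting every arc, and $\tau$ is the least duration of a cover.

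More generally, let $V$ be any set of $N$ elements. Throughout the paper, $f:2^V\to\mathbb Z_{\ge0}$ is *submodular*:
$$f(S\cap T)+f(S\cup T)\le f(S)+f(T).\tag{1}$$
We often use (1) in the following form: if one of $S\cap T$, $S\cup T$ has value at least $f(T)$, then the other has value at most $f(S)$.

Write $[X,Y]=\{S:X\subseteq S\subseteq Y\}$. The minimizers of $f$ on such an interval are closed under union and intersection. A minimizer can be found with polynomially many evaluations and arithmetic operations [16], and we measure time in these operations.

A *chain* is a sequence $\emptyset=Z_0\subset\dots\subset Z_r=V$. Its *gaps* are the sets $Z_i\setminus Z_{i-1}$, and its *cost* is $\max_i f(Z_i)$. It *resolves* $W\subseteq V$ if each gap contains at most one element of $W$. Let $\lambda(W)$ be the least cost of a chain resolving $W$.

A chain resolving $V$ consists of the prefixes of an ordering, and its cost is the *width* of that ordering. The *linear width* of $f$ is $\mathrm{lw}(f)=\lambda(V)$.

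For the scheduling problem, put $U(S)=(S\cap V_1)\cup(V_2\setminus S)$. Let $e(S)$ count the arcs $A_i\to B_j$ with $A_i\notin S$ and $B_j\in S$, and define
$$f(S)=p(U(S))-\tau+p(V)\,e(S).\tag{2}$$
This function is submodular because $e$ is a directed cut function. It is nonnegative because $U(S)$ is a cover when $e(S)=0$.

**Lemma 1.** *For the function (2), $C^*_{\max}=\tau+\mathrm{lw}(f)$. An ordering of width $h$ yields, in polynomial time, a schedule of length at most $\tau+h$.*

**Proof.** Take a schedule of length $C$. Label each $A_i$ by its completion time and each $B_j$ by its starting time. Sort by labels, putting $V_1$ first in ties. Every prefix $S$ has $e(S)=0$. If $t$ is its last label, with $t=0$ for the empty prefix, then $p(S\cap V_1)\le t$ and $p(V_2\setminus S)\le C-t$. Hence $f(S)\le C-\tau$.

Conversely, take an ordering of width $h$ and put $C=\tau+h$. If $C\ge p(V)$, process all of $V_1$ and then all of $V_2$. Otherwise every prefix has $e(S)=0$ and $p(U(S))\le C$. Run each machine without pauses in the given order, the first starting at time 0 and the second ending at time $C$. If $S$ is the prefix just before $B_j$, then $B_j$ starts at time $C-p(V_2\setminus S)\ge p(S\cap V_1)$, and all its predecessors lie in $S$. Also $p(V_1)=p(U(V))\le C$. △

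Consecutive prefixes with $e(S)=0$ have different values, so $k=C^*_{\max}-\tau\ge1$.

One cannot replace $\tau$ in our guarantee by the larger machine load $L$. Take an instance with unit durations and an integer deadline $C$ with $L\le C\le n+m$. Multiply all durations by $q$, and add isolated unit operations until both loads equal $qC$. The new optimum is $qC$ if the deadline was feasible, and at least $qC+q$ otherwise. So, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial algorithm guarantees length $L+\varphi(C^*_{\max}-L)$, for any function $\varphi$.

Section 2 gives the approximation algorithm and examples showing that its exponent is optimal. Section 3 proves that the lower bound $\lambda(W)$ is exact for some set $W$ of bounded size.

## 2. An approximation algorithm

The algorithm repeatedly cuts a set $W$ into smaller parts by a chain of small cost. To find such a chain, it moves a vector at random subject to $w(S)\le f(S)$, and collects the sets on which equality is reached. The chains are combined as follows.

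**Lemma 2.** *Let $(Z_i)$ be a chain of cost at most $a$. Suppose that each set $W\cap(Z_i\setminus Z_{i-1})$ is resolved by a given chain of cost at most $b$. Then one can construct a chain of cost at most $2a+b$ resolving $W$.*

**Proof.** Replace each set $S$ of the $i$-th given chain by $(S\cap Z_i)\cup Z_{i-1}$, and concatenate the results. By (1) and nonnegativity, the new set has value at most $f(S)+f(Z_i)+f(Z_{i-1})$. △

Thus, if $r$ levels of cutting, each of cost at most $a$, reduce $V$ to single elements, we obtain an ordering of width at most
$$2ar+\max\{f(\emptyset),f(V)\}.\tag{3}$$

*Normalization.* Suppose that $\mathrm{lw}(f)\le k$. First subtract $\min f$ from $f$. While $f(\emptyset)>0$, choose $v$ in the smallest zero set, and subtract 1 from the value of every set avoiding $v$. While $f(V)>0$, choose $u$ outside the largest zero set, and subtract 1 from the value of every set containing $u$.

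These changes preserve submodularity and nonnegativity, and together they lower each value by at most $2k$. Until the description of the full algorithm, we therefore assume $f(\emptyset)=f(V)=0$.

Call $w\in\mathbb Z^V$ *feasible* if $w(V)=0$ and $w(S)\le f(S)$ for all $S$. A set is *tight* if $w(S)=f(S)$. Tight sets minimize $f-w$, so they are closed under union and intersection. A *cell* is a triple $(w,X,Y)$ in which $w$ is feasible, $X\subset Y$ are tight, and no tight set lies strictly between them. Its *elements* are those of $Y\setminus X$.

**Lemma 3.** *No tight set separates two elements of a cell. If $u,v$ are elements of the cell, then $w+\chi_u-\chi_v$ is feasible, and $X,Y$ remain tight.*

**Proof.** If a tight set $S$ separated two elements, then $(S\cap Y)\cup X$ would be tight and strictly between $X$ and $Y$. So every set containing $u$ but not $v$ has $f(S)-w(S)\ge1$, and only on these sets does $w$ increase. The values $w(X)$ and $w(Y)$ do not change. △

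Fix $W\subseteq V$ with $|W|\ge2$. A *push* in a cell chooses $u,v$ independently and uniformly from $W\cap(Y\setminus X)$ and replaces $w$ by $w+\chi_u-\chi_v$. It then divides $[X,Y]$ into new cells by a maximal sequence of nested tight sets. This takes polynomial time: tight sets are found by minimizing on intervals, with one element forced in and one forced out.

Each new cell keeps its own copy of the vector. The *initial cells* are obtained by dividing $[\emptyset,V]$ for $w=0$. The *depth* of a cell is the number of pushes that produced its vector. The two ends of a cell of depth $d$ are tight, so they have value at most $d$.

We use two procedures, both starting from the initial cells.

*Procedure Halve$(W,t)$.* While some cell contains more than $3|W|/4$ elements of $W$, push in that cell. Report failure if such a cell remains after $t$ pushes.

*Procedure Split$(W,s,k)$.* Put $h=\lceil |W|/(2s)\rceil$, and call a cell *heavy* if it contains at least $2h$ elements of $W$. Treat every heavy initial cell as follows.

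- If its depth is $k$, report failure.
- Otherwise make up to $8s^3$ independent attempts, each starting from this cell. An attempt makes one push and recursively treats all the resulting heavy cells.
- Keep the first attempt in which all these treatments succeed. If there is none, report failure.

On success, each procedure returns the chain formed by the ends of its final cells.

**Lemma 4.** *Let $\mathrm{lw}(f)\le k$, $k\ge1$ and $t\ge14k$. With probability at least $\frac14e^{-98k^2/t}$, Halve returns a chain of cost at most $t$ with at most $3|W|/4$ elements of $W$ in each gap.*

**Proof.** Only the probability needs proof. Let $P$ be a prefix of an optimal ordering that contains $\lfloor|W|/2\rfloor$ elements of $W$. Feasibility gives $w(P)\le k$ at all times.

A push changes $w(P)$ by $\xi=\chi_P(u)-\chi_P(v)$. Each side of $P$ contains at least $|W|/3$ elements of $W$, and the current cell misses fewer than $|W|/4$. So the probability $x$ that $u\in P$ lies in $[1/12,11/12]$. Conditionally on the past,
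$$\mathbb E\xi=0,\qquad \tfrac17\le\mathbb E\xi^2=2x(1-x)\le\tfrac12 .$$

Put $\delta=14k/t\le1$. Consider a modified process in which the probability of each pair $(u,v)$ is multiplied by $1+\delta\xi$. There, each push increases $w(P)$ by at least $\delta/7$ in expectation. So the expected number of pushes is at most $7k/\delta=t/2$. Failure requires $t$ pushes, and hence the modified process succeeds with probability at least $1/2$.

The likelihood ratio of the modified process to the real one is $\Lambda=\prod_i(1+\delta\xi_i)$. In the real process,
$$\mathbb E\Lambda^2\le(1+\delta^2/2)^t\le e^{98k^2/t}.$$
By the Cauchy–Schwarz inequality,
$$\tfrac14\le\big(\mathbb E[\Lambda\,\mathbf 1_{\rm success}]\big)^2\le\mathbb E\Lambda^2\cdot\Pr(\text{success}).\qquad\triangle$$

**Lemma 5.** *Let $\mathrm{lw}(f)\le k$, $k\ge1$ and $s\ge2$. Split takes time $s^{O(k)}N^{O(1)}$. With probability at least $1/2$, it returns a chain of cost at most $k$ with at most $\lceil|W|/s\rceil$ elements of $W$ in each gap.*

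**Proof.** There are at most $s$ disjoint heavy cells. So the recursion has branching at most $8s^4$ and depth at most $k$, which gives the time and cost bounds. A cell that is not heavy contains at most $2h-1\le\lceil|W|/s\rceil$ elements of $W$.

Fix an optimal ordering. Call a push *good* if $u$ is among the first $h$, and $v$ among the last $h$, of the elements of $W$ in the cell. A push is good with probability at least $(h/|W|)^2\ge1/(4s^2)$.

Consider a heavy cell of depth $d$ produced by good pushes only. Let $P$ be the shortest prefix containing $h$ of its elements from $W$. In this cell, and therefore in each of its ancestors, at least $h$ elements of $W$ lie on each side of $P$. So each of the $d$ pushes had $u\in P$ and $v\notin P$, and $w(P)=d$. By Lemma 3, $P$ is not tight. Hence $d<f(P)\le k$.

We show by downward induction on $d$ that the treatment of such a cell fails with probability at most $1/(2s)$. For $d=k$ there are no such cells. For $d<k$, an attempt succeeds with probability at least
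$$\frac1{4s^2}\Big(1-s\cdot\frac1{2s}\Big)=\frac1{8s^2}.$$
So all attempts fail with probability at most $e^{-s}\le1/(2s)$. Finally, there are at most $s$ heavy initial cells. △

We now describe the full algorithm for a function that need not be normalized. Let $N\ge2$, $0<\varepsilon\le1$ and $c=\lceil90/\varepsilon\rceil$.

*Algorithm Push.*

*Step 1.* Construct one ordering by Lemma 2, cutting each set $W$ as follows: choose two of its elements, and take a set of least value containing exactly one of them.

*Step 2.* For every $k\in\{1,\dots,cN\}$ with $f(\emptyset),f(V)\le k$, normalize $f$ and try to construct an ordering by Lemma 2.

- If $k\le c\log_2N$, cut by Split with $s=\lceil N^{c/k}\rceil$.
- If $k>c\log_2N$, cut by Halve with $t=\lceil14k^2/(c\log_2N)\rceil$.

Repeat each call until it succeeds, at most $\lceil N/\rho\rceil$ times, where $\rho$ is the probability bound in the corresponding lemma. If all repetitions fail, abandon this $k$.

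*Step 3.* Return the constructed ordering of least width for the original function.

**Theorem 1.** *Let $f$ be a nonnegative integer submodular function and $k=\max\{1,\mathrm{lw}(f)\}$. Algorithm Push takes time $N^{O(1/\varepsilon)}$. With probability at least $1/2$, it returns an ordering of width at most $4k+\varepsilon k^2$. For $F2|CD|C_{\max}$ with positive integer durations, this ordering gives a schedule of length at most*
$$C^*_{\max}+3k+\varepsilon k^2,\qquad k=C^*_{\max}-\tau .$$

**Proof.** For a trial value $k\le c\log_2N$ we have $2\le s\le N^{2c/k}$, so $s^{O(k)}=N^{O(c)}$. For a larger trial value, $t\ge14k$ and $\rho\ge\frac14e^{-7c\log_2N}=N^{-O(c)}$. Each construction cuts fewer than $N$ sets. This proves the time bound.

Now let $k$ be as in the statement. Step 1 uses at most $N-1$ levels of cost at most $k$, so by (3) its ordering has width at most $2kN$. If $k>cN$, this is less than $2k^2/c\le\varepsilon k^2$.

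Otherwise $k$ is tried in Step 2, and it is abandoned with probability at most $Ne^{-N}<1/2$. We estimate the width for the normalized function by (3).

If Split is used, $\lceil k/c\rceil$ levels suffice, since $s^{k/c}\ge N$. The width is then at most $2k+2k^2/c$.

If Halve is used, $3\lfloor\log_2N\rfloor$ levels suffice, since $(3/4)^3<1/2$. Also $t\le15k^2/(c\log_2N)$, so the width is at most $90k^2/c$.

Returning to the original function adds at most $2k$. The statement about schedules follows from Lemma 1. △

We next give a class of examples on which the quadratic term is unavoidable, up to a logarithm. Let $N$ be even and $k\le N/2$, and let $\pi$ be an ordering with prefixes $P_0,\dots,P_N$. Put $b_0=b_N=0$ and $b_i=k$ for $0<i<N$. With $\oplus$ denoting symmetric difference, define
$$f_\pi(S)=\min_i\big(b_i+|S\oplus P_i|\big).$$

For $i\le j$, a check element by element gives
$$|(S\cap T)\oplus P_i|+|(S\cup T)\oplus P_j|\le|S\oplus P_i|+|T\oplus P_j|,$$
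so $f_\pi$ is submodular. The ordering $\pi$ has width at most $k$, and every set of size $N/2$ has value at least $k$. Hence $\mathrm{lw}(f_\pi)=k$.

**Theorem 2.** *Fix $c\ge1$ and a randomized algorithm that accesses $f$ only through at most $N^c$ value queries. For every sufficiently large even $N$, there is a function of linear width $k=\lceil\sqrt{2(c+3)N\ln N}\,\rceil$ on which, with probability at least $1-2/N^2$, the algorithm's ordering has width at least*
$$N/2=\Omega\big(k^2/(c\log k)\big).$$

**Proof.** Let $f_0(S)=\min\{|S|,N-|S|\}$, and choose $\pi$ uniformly. For fixed $S$, the mean of $|S\oplus P_i|$ is linear in $i$, with end values $|S|$ and $N-|S|$. It is therefore at least $f_0(S)$.

So $f_\pi(S)\ne f_0(S)$ implies that some $|S\cap P_i|$ exceeds its mean by more than $k/2$. Hoeffding's inequality for sampling without replacement [17] bounds the probability of an excess $z$ in $i$ draws by $e^{-2z^2/i}$. Hence
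$$\Pr\big(f_\pi(S)\ne f_0(S)\big)\le Ne^{-k^2/(2N)}\le N^{-c-2}.$$

Fix the random choices of the algorithm and run it on $f_0$. With probability at least $1-2/N^2$, the function $f_\pi$ agrees with $f_0$ on all queried sets and on the middle prefix of the output. The run on $f_\pi$ is then identical, and its output has width at least $N/2$. Averaging gives a fixed $\pi$ with the required property. △

Theorem 2 concerns oracle access only. It does not exclude better guarantees for explicitly given precedence graphs.

## 3. An exact lower bound

Every set $W$ of operations gives a lower bound $\tau+\lambda(W)$ on the makespan. For $W=\emptyset$ this is the larger machine load. We shall show that some $W$, of size bounded in terms of $k$, gives the exact value.

As an illustration, take unit durations, $n=m\ge3$, and the arcs $A_i\to B_i$ and $A_i\to B_{i+1}$, with indices modulo $n$. This instance belongs to the class solved in [3], and its optimum is $n+2$. Here $\tau=n$, and the only covers of size $n$ are $V_1$ and $V_2$.

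Suppose that a chain of cost at most 1 resolves $W=\{A_1,A_2,A_3,B_2,B_3\}$. All its sets have $e(S)=0$. Let $S$ be its last set containing neither $B_2$ nor $B_3$, and let $B_j$ be the one added next. Both predecessors of $B_j$ are already in $S$. So $U(S)\setminus\{B_j\}$ is a cover meeting both $V_1$ and $V_2$, which gives $f(S)\ge2$, a contradiction. Five operations therefore certify the optimum, for every $n$.

The next lemma computes $\lambda(W)$ by $2^{|W|}$ minimizations. For $U\subseteq W$, put $f_W(U)=\min\{f(S):S\cap W=U\}$. By (1), this is a submodular function on $W$.

**Lemma 6.** $\lambda(W)=\max\{f(\emptyset),f(V),\mathrm{lw}(f_W)\}$.

**Proof.** A chain resolving $W$ induces an ordering of $W$, which gives one inequality. Conversely, let $U_i$ be the prefixes of an ordering of $W$, and let $S_i$ be the smallest set attaining $f_W(U_i)$. The sets $S_i\cap S_{i+1}$ and $S_i\cup S_{i+1}$ meet $W$ in $U_i$ and $U_{i+1}$. By (1), the first of them also attains $f_W(U_i)$, so $S_i\subseteq S_{i+1}$. Adding $\emptyset$ and $V$ gives the required chain. △

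Fix $k$, and call a set *cheap* if its value is at most $k$. A *route* is a sequence of cheap sets, each obtained from the previous one by adding an element. A set is *reachable* if a route leads to it from $\emptyset$. If we unite or intersect all sets of a route with a fixed set, and the results are cheap, we obtain a route after deleting repetitions.

A *blockage* is a family $\mathcal D$ of cheap sets such that
$$S\in\mathcal D,\quad S'\text{ cheap},\quad|S'\setminus S|\le1\quad\Longrightarrow\quad S'\in\mathcal D .$$
In particular, cheap subsets of members are members. We regard the restriction of $f$ to $[X,Y]$ as a function on $Y\setminus X$. A blockage restricts to a blockage on this interval.

**Lemma 7.** *The cheap subsets of reachable sets form a blockage.*

**Proof.** Let $L$ be reachable, and let $S'$ be cheap with $S'\setminus L=\{x\}$. We must find a reachable superset of $S'$. Let $Z$ minimize $f$ on $[S'\cap L,L]$. For each set $P$ on a route to $L$, we have $f(P\cup Z)\ge f(Z)$, and so $f(P\cap Z)\le f(P)$. Thus $Z$ is reachable. Since $f(S'\cap Z)\ge f(Z)$, the set $Z\cup S'=Z\cup\{x\}$ is cheap, and hence reachable. △

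The main step is to show that, among very many reachable sets, one can select many whose frequent elements all lie in a single reachable set. We use sequences to state this precisely.

A *system* is an infinite sequence of terms. Each term consists of a function $f$ on its own ground set, a finite index set $J$, and possibly further data, such as a set $Z$ or a family $T=(T_j)_{j\in J}$. We require $|J|\to\infty$. A *subsystem* is obtained by taking a subsequence and shrinking the index sets, still with $|J|\to\infty$. Statements about a system are meant for all sufficiently late terms, and "bounded" means bounded uniformly over these terms.

Let $T^\cap$ and $T^\cup$ denote the intersection and union over the current index set. Write

- $T\preceq Z$ if each element outside $Z$ belongs to boundedly many $T_j$;
- $Z\preceq T$ if each element of $Z$ is missing from boundedly many $T_j$.

Both relations pass to subsystems, and $Z'\preceq T\preceq Z$ implies $Z'\subseteq Z$. If $T\preceq Z$ fails, then $T^\cap\not\subseteq Z$ on some subsystem. If $Z\preceq T$ fails, then $Z\not\subseteq T^\cup$ on some subsystem.

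Suppose that $[T^\cap,T'^\cup]$ contains a cheap set in every subsystem. The *level* of the pair $(T,T')$ is the minimum of $f$ on this interval. The pair is *stable* if its level is one and the same constant in all subsystems.

**Lemma 8.** *Every such pair is stable on some subsystem. For a stable pair, the smallest and largest minimizers $K^-,K^+$ on $[T^\cap,T'^\cup]$ satisfy $K^-\preceq T'$ and $T\preceq K^+$.*

**Proof.** The level is an integer between 0 and $k$, and shrinking $J$ cannot decrease it. So a subsystem with the largest possible constant level is stable.

If $K^-\preceq T'$ fails, then $K^-\not\subseteq T'^\cup$ on a subsystem. The new interval contains none of the old minimizers, so the level increases, contrary to stability. The argument for $K^+$ is dual. △

Given a blockage $\mathcal D$ in each term, call a family $T$ *covered* if $T\preceq Z$ for some $Z\in\mathcal D$.

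**Lemma 9.** *Let each term of a system carry a blockage $\mathcal D$ and routes from $X_j$ to $Y_j$, $j\in J$. If $X$ is covered, then $Y$ is covered on some subsystem.*

**Proof.** Let $\ell=\min f$. Let $\ell'$ be the minimum of $k+1$ and the values of all sets other than $\emptyset$ and $V$. On a subsequence both numbers are constant. We use downward induction on $\ell+\ell'$, which is at most $2k+1$.

A *section* $T$ chooses one set $T_j$ on each route. Write $T\le T'$ if $T_j\subseteq T'_j$ for all $j$. We may replace the routes by any routes whose last sets contain the $Y_j$, since it suffices to cover these larger sets.

*Step 1. A common base.* Call $Z\in\mathcal D$ *closed* if every member of $\mathcal D$ properly containing $Z$ has a larger value. We arrange that, for some closed $Z$,
$$Z\subseteq X^\cap\quad\text{and}\quad X\preceq Z.\tag{4}$$

Let $X\preceq Z_0\in\mathcal D$. Make the pair formed by $X$ and the constant family $Z_0$ stable, and let $K$ be its largest minimizer. Then $K\in\mathcal D$ and $X\preceq K$. Among the members of $\mathcal D$ containing $K$, take those of least value, and let $Z$ be inclusion-maximal among them. This $Z$ is closed and minimizes $f$ on $[K,Z]$.

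For $S\supseteq X_j$ we have $S\cap K\in[X^\cap,Z_0]$ and $(S\cup K)\cap Z\in[K,Z]$. Two applications of (1) give
$$f(S\cup Z)\le f(S\cup K)\le f(S).$$
Uniting all routes with $Z$ therefore gives (4). Note that $Z$ contains the original $X^\cap$.

An *advance* is a family of routes on a subsystem, with last sets containing the $Y_j$, whose first sets are covered and have intersection properly containing $Z$. After an advance, Step 1 gives a closed set properly containing $Z$, and hence of larger value. This can happen at most $k$ times. So it suffices to prove that an advance exists whenever $Y\preceq Z$ fails. Suppose that $Y\preceq Z$ fails and there is no advance.

*Step 2. Thin and thick sections.* Call a section $T$ *thin* if $T\preceq Z$, and *thick* if $T^\cap\ne Z$. A section that is not thin is thick on some subsystem. Thus $X$ is thin, and we may assume that $Y$ is thick. No thick section of a subsystem is covered, since the tails of the routes would form an advance.

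(a) *Moving at most one step forward on each route keeps a thin section thin.*

Suppose that $T$ is thin and the resulting section $T^+$ is not. On a subsystem, all $T^+_j$ contain some $x\notin Z$. After discarding boundedly many indices, $T^+_j=T_j\cup\{x\}$, so $T^+\preceq Z\cup\{x\}$. Make $(T^+,T^+)$ stable. Its smallest minimizer contains $Z\cup\{x\}$, and by Lemma 8 it is also contained in this set. Hence $Z\cup\{x\}$ is cheap and belongs to $\mathcal D$. Then $T^+$ is thick and covered, a contradiction.

(b) *If $y\in T^\cap\setminus Z$, then on some subsystem there is a thick section $T''\le T$ all of whose sets avoid $y$.*

Discard the boundedly many $j$ with $y\in X_j$, and let $T''_j$ be the last set of the route that avoids $y$. The next sets all contain $y$. By (a), $T''$ is not thin, which proves (b).

For a thick section $T'$ of a subsystem, let $\mu(T')$ be the least level of a stable pair $(T,T')$, taken over all further subsystems and all thick sections $T\le T'$ on them. Choose the subsystem and $T'$ to make $\mu=\mu(T')$ as large as possible. From now on, in every subsystem:

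(c) *Every stable pair $(T,T')$ with $T\le T'$ thick has level at least $\mu$.*

(d) *For every thick $T''$, some further subsystem has a thick $T\le T''$ such that $(T,T'')$ is stable of level at most $\mu$.*

Pass to a subsystem with a thick $T^*\le T'$ for which $(T^*,T')$ is stable of level $\mu$. For nonempty $H\subseteq J$, let $K(H)$ be the smallest minimizer on
$$\Big[\bigcap_{j\in H}T^*_j,\ \bigcup_{j\in H}T'_j\Big].$$

*Step 3. There is a constant $q$ such that $f(K(H))=\mu$ and $K(H)\in\mathcal D$ whenever $|H|\ge q$.*

Otherwise, arbitrarily large exceptional sets $H$ form a subsystem. On it, $K=K(J)$ has value $\mu$ by stability, so $K\notin\mathcal D$. Lemma 8 gives $K\preceq T'$.

Let $R$ be inclusion-minimal subject to
$$Z\subseteq R\subseteq K,\qquad f(R)\le\mu,\qquad R\notin\mathcal D .$$
Then $R\ne Z$ and $R\preceq T'$. Choose $y\in R\setminus Z$, and discard boundedly many indices so that $y\in T'^\cap$.

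Apply (b), then (d), then Lemma 8 and (c). We obtain a subsystem with thick sections $T\le T''\le T'$ such that $y\notin T''^\cup$, the pair $(T,T'')$ is stable of level at most $\mu$, and the pair $(T,T')$ is stable of level at least $\mu$. Let $Q$ be the largest minimizer for $(T,T'')$. Then
$$T\preceq Q,\qquad f(Q)\le\mu,\qquad y\notin Q .$$

Put $I=[T^\cap,T'^\cup]$. Since $R\preceq T'$, we have $S\cup R\in I$ for all $S\in I$. On $I$ we have $f\ge\mu\ge f(R)$, so
$$f(S\cap R)\le f(S)\qquad(S\in I).\tag{5}$$
In particular, $Q\cap R$ is a proper subset of $R$ that contains $Z$ and has value at most $\mu$. Hence $Q\cap R\in\mathcal D$. There are two cases.

*Case $\mu>\ell$.* By (5), the cheap sets $S\in I$ with $S\cap R\in\mathcal D$ form a blockage $\mathcal D'$ on $I$. It contains $Q$, so it covers $T$. On restriction to $I$, the number $\ell$ increases and $\ell'$ does not decrease. Apply the induction hypothesis to the routes from $T_j$ to $T'_j$. On a subsystem, $T'\preceq Q'$ for some $Q'\in\mathcal D'$. Then $R\subseteq Q'$, and so $R=Q'\cap R\in\mathcal D$, a contradiction.

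*Case $\mu=\ell$.* The set $Q$ is nonempty and avoids $y$, so $\ell'=\ell$. Choose an inclusion-maximal $R_0$ with $Q\cap R\subseteq R_0\subsetneq R$ and $f(R_0)=\ell$. By minimality of $R$, we have $R_0\in\mathcal D$. On restriction to $[R_0,R]$, the number $\ell$ is unchanged and $\ell'$ increases.

Both $R$ and $R_0$ minimize $f$ globally. So the map $S\mapsto(S\cap R)\cup R_0$ does not increase values, and it turns the routes from $T_j$ to $T'_j$ into routes in $[R_0,R]$. Their first sets are covered by $R_0$, because $T\preceq Q$. By induction, on a subsystem their last sets are covered by some $Q'\in\mathcal D$. Since $R\preceq T'$, we get $R\subseteq Q'$. Again $R\in\mathcal D$, a contradiction.

*Step 4. Construction of an advance.* For $j\in J$ and $|H|=q$, let $E(j,H)$ be the first set of route $j$ such that it and all later sets have cheap union with $K(H)$. This set exists and is contained in $T^*_j$. Indeed, for $S\supseteq T^*_j$, the set $S\cap K(H)$ lies in $[T^{*\cap},T'^\cup]$. So its value is at least $\mu=f(K(H))$, and (1) applies.

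Order $J$ linearly. Write each subset of size $2q+1$ as $H<j<H'$ with $|H|=|H'|=q$, and colour it according to whether $E(j,H)\subseteq E(j,H')$. By Ramsey's theorem we may pass to a subsystem with monochromatic index sets. Sets on one route are nested, so after reversing the order where necessary,
$$E(j,H)\subseteq E(j,H')\qquad\text{whenever }H<j<H'.\tag{6}$$
Let $H_0$ consist of the first $q$ indices, and remove them from $J$. Put $Z^*=K(H_0)$ and $E_j=E(j,H_0)$. Then $Z^*\in\mathcal D$, and $Z^*\supsetneq Z$ because $T^*$ was thick.

We claim that $E$ is thin. Suppose not. Let $E^-_j$ be the set preceding $E_j$ on its route, or $X_j$ if there is none. By (a), $E^-$ is thick on a subsystem. Since $X$ is thin, we may discard the boundedly many indices with $E_j=X_j$. Make $(E^-,T')$ stable. By (c), its level is at least $\mu$.

Take the first remaining index $j$, and let $H'$ consist of the next $q$ indices. Since $E^-\le T^*$, the set $K(H')$ contains $(E^-)^\cap$. So for every $S\supseteq E^-_j$, the set $S\cap K(H')$ lies in $[(E^-)^\cap,T'^\cup]$. By (1), $f(S\cup K(H'))\le f(S)$. Thus $E(j,H')\subseteq E^-_j\subsetneq E_j$, contrary to (6).

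So $E$ is thin. Unite the tails of the routes, starting at $E_j$, with $Z^*$. The new first sets contain $Z^*$ and are covered by it. This is an advance, and the contradiction completes the proof. △

We can now prove the main result of the section.

**Theorem 3.** *For every integer $k\ge0$ there is a number $g(k)$ with the following property. If a nonnegative integer submodular function has linear width greater than $k$, then $\lambda(W)>k$ for some set $W$ of at most $g(k)$ elements.*

*In particular, every instance of $F2|CD|C_{\max}$ with positive integer durations and $C^*_{\max}=\tau+k$ has a set $W$ of at most $g(k-1)$ operations such that $C^*_{\max}=\tau+\lambda(W)$.*

**Proof.** If $\emptyset$ or $V$ is not cheap, take $W=\emptyset$. Otherwise take an inclusion-minimal $W$ with $\lambda(W)>k$, and replace $f$ by $f_W$. By Lemma 6 and the identity $(f_W)_{W'}=f_{W'}$, the resulting function satisfies
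$$\lambda(V)>k,\qquad\lambda(V\setminus\{v\})\le k\quad\text{for every }v\in V .$$
We must bound the size of its ground set $V$.

For each $v$, take a chain of cost at most $k$ resolving $V\setminus\{v\}$. It does not resolve $V$, so one gap is a pair $\{v,v'\}$ and all other gaps are single elements. Hence there is a reachable set $L_v$ such that a route leads from $R_v=L_v\cup\{v,v'\}$ to $V$.

Suppose that such functions exist with arbitrarily large $|V|$. They form a system with $J=V$. Let $\mathcal D$ be the blockage of Lemma 7. Applying Lemma 9 to the routes from $\emptyset$ to $L_v$, we obtain a subsystem with $L\preceq Z$ for some $Z\in\mathcal D$.

Now apply Lemmas 7 and 9 to the function $S\mapsto f(V\setminus S)$, for which the sets $V\setminus R_v$ are reachable. On a further subsystem they are covered by a set reachable for this function. Its complement $Z'$ satisfies $Z'\preceq R$, and a route leads from $Z'$ to $V$.

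Every element of $Z'\setminus Z$ belongs to $R_v\setminus L_v=\{v,v'\}$ for all but boundedly many $v\in J$. If there were two such elements, all but boundedly many indices $v$ would equal one of them. This is impossible because $|J|\to\infty$.

So $|Z'\setminus Z|\le1$, and $Z'\in\mathcal D$. Following the route from $Z'$, we get $V\in\mathcal D$. Then $V$ is reachable, contrary to $\lambda(V)>k$.

The statement about schedules follows from Lemma 1 and $\lambda(W)\le\mathrm{lw}(f)$. △

**Corollary.** *For each fixed $k$, the class of digraphs of directed pathwidth at most $k$ belongs to $\mathrm{NL}$ and is definable in monadic second-order logic.*

**Proof.** Directed pathwidth equals $\mathrm{lw}(f)$, where $f(S)$ counts the vertices outside $S$ that have an arc into $S$ [18]. This function is submodular and vanishes on $\emptyset$ and $V$.

For $U\subseteq W$, we have $f_W(U)\le k$ exactly when some set $F$ of at most $k$ vertices, disjoint from $U$, meets every directed path from $W\setminus U$ to $U$. In one direction, take for $F$ the vertices counted by $f(S)$. In the other, take for $S$ the vertices that reach $U$ after $F$ is deleted.

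By Theorem 3 and Lemma 6, the width is at most $k$ exactly when every set $W$ of at most $g(k)$ vertices has an ordering in which each prefix admits such an $F$. This statement quantifies over boundedly many vertices and otherwise uses only reachability. Reachability is definable in monadic second-order logic, and both it and its negation are in $\mathrm{NL}$ [19]. △

The proof of Theorem 3 gives no explicit upper bound on $g$, but $g$ must grow at least exponentially. Consider the edge cut function of a tree of maximum degree 3. For any $W$ with $|W|\ge2$, some edge at a centroid of $W$ leaves at most $3|W|/4$ elements of $W$ on each side. Lemma 2 then gives $\lambda(W)\le6\log_2|W|$. Complete binary trees have unbounded cutwidth, so $g(k)>2^{k/6}$.
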